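# Sharp Limits on the Number of Irrelevant Inputs for the Delta Test on the Uniform Cube

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Delta test is minimised over subsets of inputs to select variables, and over input weights to scale them. This paper determines, with exact constants, how many irrelevant inputs the criterion tolerates. The model has $M$ samples, $d\sim D\log M$ independent uniform inputs, Gaussian noise of variance $\sigma^2$, and a fixed $C^1$ regression function of $s$ of the inputs. There are explicit universal constants $D_1<D_2<\cdots$ such that the minimum over all weights tends to $\sigma^2$ for $D<D_1$, and to an explicit smaller value on each interval $(D_K,D_{K+1})$. If $s\ge4$, the optimal weights concentrate on the relevant inputs for $D<D_1$, and they fail to do so for $D>D_1$. If in addition the signal variance is below $\sigma^2$, exhaustive subset selection has a sharp threshold at another explicit constant.**

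## I. Introduction

A criterion for feature selection is most useful when there are many candidate inputs. It is therefore natural to ask how many candidates a given criterion can handle.

The Delta test [1] is half the leave-one-out squared error of the first-nearest-neighbour estimator. Eirola, Lendasse, Corona and Verleysen [2] argue that, for a fixed number of inputs and a large sample, its expectation is smallest at the smallest subset which explains the regression function. They recommend it as a general preprocessing step, and list the extent of its validity and its extension to scaling as topics for further work. Scaled versions have been optimised numerically [3], as has a related weighted criterion [4].

For a single set of inputs, nearest-neighbour estimates of the residual variance are well understood [5], [6]. Forward searches with related statistics find a sufficient set of variables with high probability [7], [8], and wrapper methods with a hold-out set are analysed in [9]. When the number of relevant variables is fixed, a Fourier-based method recovers them among exponentially many candidates, under smoothness and identifiability conditions [10]. None of these results locates the point where the global minimiser of the Delta test breaks down.

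This paper locates it for independent uniform inputs and Gaussian noise. With at least four relevant variables, scaling succeeds below $D_1\log M$ inputs and fails at any larger multiple of $\log M$. The constant $D_1$ depends on neither the regression function nor the noise level. Subset selection has a similar threshold when the noise variance exceeds the signal variance. The limit of the minimised scaled test is also found, for every finite value of $\lim d/\log M$ outside a discrete set.

The cause is the formation of *hubs*. Points near the centre of high-dimensional data are known to be unusually popular neighbours [11]. Here it is shown that a choice of weights can make a single point the neighbour of a positive fraction of the sample. The Delta test counts the noise twice, once at each point and once at its neighbour, and a hub with a well-placed output removes the second contribution. The constant $D_K$ is the threshold for creating $K$ hubs at once.

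Section II defines the model and the constants. Section III contains the theorems and their proofs, and Section IV discusses their interpretation.

## II. Problem Definition: Variable Scaling and Selection

### A. The Delta Test with Weights

Let $Q=[-\frac12,\frac12]$, and let $\mu$ be Lebesgue measure on $Q^d$. The inputs $X_1,\dots,X_M$ are independent with law $\mu$. A point is written $x=(u,z)$, where $u$ holds the relevant coordinates $S=\{1,\dots,s\}$, and likewise $X_i=(U_i,Z_i)$. The outputs are
$$Y_i=f(U_i)+\varepsilon_i .$$
The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, independent of the inputs. The function $f$ is $C^1$ on $Q^s$, and none of its partial derivatives vanishes identically. Throughout, $s\ge1$, $f$ and $\sigma$ are fixed, $d>s$, and
$$\ell=\log M,\qquad d/\ell\to D\in[0,\infty).$$

Let $W$ be the simplex of non-negative weight vectors with sum one, and put $\|x\|_w^2=\sum_kw_kx_k^2$. Let $N_w(i)$ minimise $\|X_i-X_j\|_w$ over $j\ne i$, with ties going to the smallest index. The Delta test is
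$$\delta(w)=\frac1{2M}\sum_{i=1}^M\big(Y_i-Y_{N_w(i)}\big)^2 .$$
A non-empty subset $T$ of the variables is identified with the uniform weights on $T$. Then $\delta(T)$ is the criterion of [2].

### B. The Critical Constants

For $\lambda\ge0$ put
$$I_\lambda(x)=\int_Qe^{-\lambda(x-y)^2}dy,\qquad \Lambda(\lambda)=-\int_Q\log I_\lambda(x)\,dx .$$
The derivative $\Lambda'$ decreases strictly from $1/6$ to $0$. For $m>-1/12$ define
$$\psi(m)=\max_{\lambda\ge0}\big\{\Lambda(\lambda)-\lambda(\tfrac1{12}+m)\big\}.$$
This is the rate function for distortion balls in lossy source coding [12]. It is convex and non-increasing, and it vanishes exactly for $m\ge1/12$. The maximiser $\lambda(m)$ is continuous and non-increasing, and satisfies $\Lambda'(\lambda(m))\le\frac1{12}+m$.

Let $\bar m_K$ be the mean of the squares of $K$ independent uniform variables on $Q$. Set
$$\Phi_K(t)=\frac1K\log \mathrm E\,e^{Kt\psi(\bar m_K)},\qquad D_K=\sup_{t>1}\frac{t-1}{\Phi_K(t)}.\tag{1}$$
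For subsets, put $\psi_\lambda(m)=\max\{0,\Lambda(\lambda)-\lambda(\frac1{12}+m)\}$ and
$$D_{\rm sub}=\inf_{\lambda:\,\psi_\lambda(0)>0}\ \sup_{t>1}\frac{t-1}{\log\mathrm E\,e^{t\psi_\lambda(\bar m_1)}}.\tag{2}$$
These constants are finite by Jensen's inequality. Since $\psi_\lambda\le\psi$, also $0<D_1\le D_{\rm sub}$.

### C. The Gain of K Cells

Take $\omega\in[0,\infty)^s$, centres $p_1,\dots,p_K\in Q^s$, and real numbers $b_j,c_j$. Let $C_j$ be the set of $u\in Q^s$ where $\|u-p_j\|_\omega^2-b_j$ is negative and is the smallest of the $K$ such values, with ties going to the smallest index. Define
$$G_K=\sup_{\omega,p,b,c}\ \sum_{j=1}^K\int_{C_j}\big[\sigma^2-(f(u)-c_j)^2\big]du,\qquad G_0=0.\tag{3}$$
A small ball shows that $G_1>0$, and a fine Voronoi partition shows that $G_K\uparrow\sigma^2$.

The supremum is unchanged if all $\omega_k$ and $b_j$ must be positive and the centres distinct. Indeed, once empty cells are discarded, the sum is continuous under small perturbations of the parameters, and arbitrarily small cells can then be added.

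## III. Theoretical Considerations

The argument first counts the hubs that a choice of weights can create. It then expresses the Delta test through these hubs, uniformly over $W$.

An event holds *with high probability* (w.h.p.) if its probability tends to one. The positive constants $c,C$ do not depend on $M$ or $w$, and $M$ is assumed large. In the proofs $D>0$. The case $D=0$ follows by appending irrelevant inputs, since the bounds obtained on $W$ also hold on its faces.

### A. Properties of the Constants

Write $\mathrm{KL}$ for relative entropy with respect to the uniform law.

*Lemma 1:* (a) The sequence $D_K$ is strictly increasing, and $D_K\ge K/70$.

(b) If $D'>D_K$, there is an exchangeable law $\nu$ on $Q^K$, with bounded log-density, such that
$$\mathrm E_\nu\psi(\bar m_K)>1/D',\qquad \mathrm{KL}(\nu)<K/D'.$$
The same holds for $K=1$ and $\psi_\lambda$ when $D'$ exceeds the inner supremum in (2).

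*Proof:* (a) The ratio in (1) tends to $0$ as $t\downarrow1$ and to $1/\psi(0)$ as $t\to\infty$. It exceeds $1/\psi(0)$ for large $t$, because $t\psi(0)-\Phi_K(t)\to\infty$. So the supremum is attained.

Let $m^{(j)}$ be the mean of $K+1$ squares with the $j$th left out. Convexity gives $(K+1)\psi(\bar m_{K+1})\le\sum_j\psi(m^{(j)})$. This is strict when $m^{(1)}<1/12<\bar m_{K+1}$, an event of positive probability. The Loomis–Whitney inequality [13] states that $\mathrm E\prod_{j=1}^{K+1}g_j\le\prod_j(\mathrm Eg_j^K)^{1/K}$ when each $g_j\ge0$ is free of the $j$th variable. Taking $g_j=e^{t\psi(m^{(j)})}$ gives $\Phi_{K+1}(t)<\Phi_K(t)$, and hence $D_{K+1}>D_K$.

For $0\le m\le1/12$, put $\beta=8(\frac1{12}-m)\le\frac23$. Under the density $1+\beta\,\mathrm{sgn}(xy)$ on $Q^2$, the mean of $(x-y)^2$ is $\frac1{12}+m$. The Gibbs variational principle bounds $\psi(m)$ by the relative entropy of this density, so
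$$\psi(m)\le\sum_{n\ge1}\frac{\beta^{2n}}{2n(2n-1)}\le37\big(\tfrac1{12}-m\big)^2 .$$
The uniform law on $Q$ has fourth moment $1/80$. The lower-tail Chernoff bound for non-negative variables then gives $\mathrm P(\frac1{12}-\bar m_K>v)\le e^{-40Kv^2}$ for $v>0$. Thus $K\Phi_K(39/37)\le\log40$, which yields $D_K\ge K/70$.

(b) The law with density proportional to $e^{Kt\psi(\bar m_K)}$ has $\mathrm E_\nu\psi=\Phi_K'(t)$ and $\mathrm{KL}(\nu)=K(t\Phi_K'(t)-\Phi_K(t))$. The function $\Phi_K'$ increases strictly to $\psi(0)>1/D'$. If $\Phi_K'(0)\ge1/D'$, take a small $t>0$. Otherwise solve $\Phi_K'(t)=1/D'$. Since $\Phi_K(t)>(t-1)/D'$, this gives $\mathrm{KL}(\nu)<K/D'$, and a slightly larger $t$ satisfies both inequalities. The proof for $\psi_\lambda$ is the same. ∎

### B. Neighbourhoods and Hubs

Put
$$\alpha=\ell^3/M,\qquad\gamma=\ell^{-3/4},\qquad\kappa=\exp(-\ell^{1/4}).$$
Let $F_x(r)=\mu\{y:\|x-y\|_w^2\le r\}$. Define $r_w(x)$ by $F_x(r_w(x))=\alpha$, and put $\rho_w=r_w(0)$.

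Say that $x$ *sees* $y$ if $\|x-y\|_w^2\le r_w(x)$, and let $g_w(y)=\mu\{x:x\text{ sees }y\}$. The point $y$ is a *hub* for $w$ if $g_w(y)>\kappa$. Let $H_w$ be the set of indices $j$ for which $X_j$ is a hub.

A few elementary facts are needed. The function $F_x$ is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [14]. Since $F_x(1)=1$,
$$F_x(r-v)\le F_x(r)e^{-v\ell/2}\quad\text{if }F_x(r)\le2^s\alpha,\ v\ge0.\tag{4}$$
Contracting the cube towards $x$ shows that
$$F_x((1-1/d)r)\ge F_x(r)/2.\tag{5}$$
For uniform $y_k$, the distance $|x_k-y_k|$ lies stochastically between $|y_k|$ and $2|y_k|$. By Markov's and Jensen's inequalities, $F_0(r)\le e\int_Qe^{-y^2/r}dy$. Therefore
$$F_x(r)\le F_0(r)\le5\sqrt r,\qquad M^{-2}\le\rho_w\le r_w(x)\le4\rho_w.\tag{6}$$
Moving one relevant coordinate at a time gives $2^{-s}F_{(0,z)}\le F_{(u,z)}\le F_{(0,z)}$. With (4), this implies
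$$0\le r_w(u,z)-r_w(0,z)\le C/\ell.\tag{7}$$

Given $w$, let $P$ contain the indices of the $\lceil\sqrt\ell\rceil$ largest weights, and let $J$ contain the remaining indices.

*Lemma 2:* Fix $\eta>0$. For large $M$ the following holds for all $w\in W$ and $a\in Q^d$. If some numbers $m_k\in[0,\frac14]$ satisfy
$$\sum_{k\in J}w_km_k\le\sum_{k\in J}w_ka_k^2,\qquad\sum_{k\in J}\psi(m_k)\le(1-\eta)\ell,$$
then $a$ is not a hub for $w$.

*Proof:* By uniform continuity, a small constant $\xi>0$ ensures that $\sum_J\psi(m_k-\xi)\le(1-\eta/2)\ell$. The numbers $\lambda_k=\lambda(m_k-\xi)$ are bounded. Draw $x$ from $\mu$. Given $x$, draw $y_k$ for $k\in J$ independently, with densities $q_k=e^{-\lambda_k(x_k-y_k)^2}/I_{\lambda_k}(x_k)$. Then
$$\mathrm E(x_k-y_k)^2\le\tfrac1{12}+m_k-\xi,\qquad \mathrm E\log q_k=\psi(m_k-\xi).$$

Let $w_*=\min_Pw_k$ and $w_J=\sum_Jw_k$. The sum
$$\Sigma=\sum_{k\in J}w_k\big[(x_k-y_k)^2-(x_k-a_k)^2\big]$$
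has mean at most $-\xi w_J$, and $\sum_Jw_k^2\le w_*w_J$. If $w_J=0$, then $\Sigma=0$. Otherwise Hoeffding's inequality gives
$$\mathrm P\Big(\Sigma>\frac{w_*|P|}{32}\Big)\le\exp\Big(-\frac{(\xi w_J+w_*|P|/32)^2}{2w_*w_J}\Big)\le e^{-\xi|P|/16}.$$
It also gives $\mathrm P(\sum_J\log q_k>(1-\eta/4)\ell)\le e^{-c\ell}$. Outside a set of $x$ of measure $Ce^{-c\sqrt\ell}$, both events are therefore avoided with conditional probability at least $1/2$. For such $x$, the vectors $(y_k)_{k\in J}$ with $\Sigma\le w_*|P|/32$ have Lebesgue measure at least $\frac12M^{-1+\eta/4}$.

Outside another set of measure $Ce^{-c\sqrt\ell}$,
$$\sum_{k\in P}(x_k-a_k)^2\ge|P|/24,\qquad\prod_{k\in P}|x_k-a_k|\ge e^{-4|P|}.$$
The first bound is Hoeffding's inequality. The second is Markov's, with $\mathrm E|x_k-a_k|^{-1/2}\le2\sqrt2<e^2$. For $k\in P$, let $y_k$ range between $x_k$ and $(x_k+a_k)/2$. These choices have measure at least $(2e^4)^{-|P|}$, and compared with $a$ they save at least $w_*|P|/32$ in squared distance.

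For every non-exceptional $x$ it follows that $F_x(\|x-a\|_w^2)\ge M^{-1+\eta/5}>\alpha$, so $x$ does not see $a$. Hence $g_w(a)\le Ce^{-c\sqrt\ell}\le\kappa$. ∎

*Lemma 3:* If $D<D_K$, then w.h.p. $|H_w|<K$ for all $w\in W$. If $D<D_{\rm sub}$, then w.h.p. $H_T$ is empty for all subsets $T$.

*Proof:* For $K$ distinct sample points, let $m_k$ be the mean square of their $k$th coordinates. Choose $t>1$ and $\eta>0$ with $1+D\Phi_K(t)<t(1-\eta)$. The probability that some $K$ points have $\sum_k\psi(m_k)>(1-\eta)\ell$ is at most
$$M^K\exp\big(Kd\,\Phi_K(t)-Kt(1-\eta)\ell\big)\to0 .$$
For any $w$, one of the $K$ points, say $a$, has $\sum_Jw_ka_k^2\ge\sum_Jw_km_k$. By Lemma 2 it is not a hub.

Now let $D<D_{\rm sub}$. For each $\lambda$, the same bound gives $\eta_\lambda>0$ such that w.h.p. $\max_i\sum_k\psi_\lambda(X_{ik}^2)\le(1-\eta_\lambda)\ell$. By continuity and compactness, this holds with a single $\eta$ simultaneously for all $\lambda\in[0,\lambda(0)]$.

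Given $T$ and a sample point $a$, let $m$ be the mean of $a_k^2$ over $T\cap J$, or $1/4$ if this set is empty. Take $m_k=m$ on $T\cap J$ and $m_k=1/4$ elsewhere. Then $\sum_J\psi(m_k)\le\sum_k\psi_{\lambda(m)}(a_k^2)$, and Lemma 2 applies. ∎

The next lemma shows that few points are on the verge of seeing a given point. Its proof perturbs all coordinates slightly, in the spirit of the method for fluctuation lower bounds in [15].

*Lemma 4:* Uniformly in $w\in W$ and $a\in Q^d$,
$$\mu\big\{x:\big|r_w(x)-\|x-a\|_w^2\big|\le2\gamma\big\}\to0 .$$

*Proof:* Fix $\eta>0$. If $\rho_w\le\eta$, the measure is at most $5\sqrt{4\eta+2\gamma}$ by (6).

Suppose that $\rho_w>\eta$. By (4) and (6), the points $y$ with $\|y-a\|_w^2\le\eta/2$ have measure at most $\alpha/3$. Put
$$\varphi(x)=r_w(x)-\|x-a\|_w^2,\qquad A_y(x)=\|x-y\|_w^2-\|x-a\|_w^2 .$$
The function $A_y$ is affine in $x$, and $\varphi(x)$ is the $\alpha$-quantile of $A_y(x)$ for uniform $y$.

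Choose a smooth $\chi:Q\to[0,1]$ which vanishes at the endpoints and has $\int(1-\chi)\le\eta^2/8$. Outside a set of measure $\eta$,
$$\sum_kw_k(1-\chi(x_k))\le\eta/8.\tag{8}$$
With $t=24\gamma/\eta$, define $\Psi(x)_k=x_k+t\chi(x_k)(a_k-x_k)$. For large $M$ this is a diffeomorphism of the cube.

Let $x$ satisfy (8) and $\varphi(x)\ge-2\gamma$. By (4), all $y$ outside a set of measure $2\alpha/3$ satisfy both $A_y(x)>-3\gamma$ and $A_y(a)>\eta/2$. Since $|\partial_kA_y|\le2w_k$, comparison with the point $x+t(a-x)$ gives, for these $y$,
$$A_y(\Psi(x))\ge(1-t)A_y(x)+tA_y(a)-t\eta/4\ge3\gamma .$$
Hence $\varphi(\Psi(x))>2\gamma$.

The derivative of $\chi(x_k)(a_k-x_k)$ is bounded and integrates to zero. The log-Jacobian of $\Psi$ therefore has $L^2(\mu)$-norm $O(t\sqrt d+t^2d)=o(1)$. It follows that
$$\mu\{\varphi>2\gamma\}\ge\mu\{\varphi\ge-2\gamma\}-\eta-o(1).$$
As $\eta$ is arbitrary, the lemma follows. ∎

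### C. The Nearest-Neighbour Graph

Fix $K\ge0$ with $D<D_{K+1}$, so that w.h.p. $|H_w|\le K$ for all $w$.

Choose a net $W_0\subset W$ of size $e^{O(\ell^2)}$ which contains all subsets, such that each $w$ has a net point $\bar w$ with $\sum_k|w_k-\bar w_k|\le M^{-5}$. Take $\bar w=w$ on $W_0$. Replacing $w$ by $\bar w$ changes squared distances and $r_w$ by at most $M^{-5}$. From now on, seeing and hubs refer to $\bar w$.

By (5), the ball of squared radius $(1-1/d)r_{\bar w}(X_i)$ about $X_i$ contains another sample point, except with probability $e^{-\ell^3/3}$. Given $X_j$, the number of other sample points which see it is binomial. Union bounds over $W_0$ and the sample, together with (6), show that w.h.p., for all $w,i,j$,
$$X_i\text{ sees }X_{N_w(i)},\qquad\#\{i:N_w(i)=j\}\le2Mg_{\bar w}(X_j)+\ell^3.\tag{9}$$

*Lemma 5:* For each $w\in W_0$, let $E_w$ be a non-random set of pairs $(x,y)$ in which $x$ sees $y$ and $y$ is not a hub. Suppose that $(\mu\otimes\mu)(E_w)\le1/(M\ell^2)$. Then w.h.p., for all $w\in W_0$, at most $CM/\ell$ indices $i$ have $(X_i,X_j)\in E_w$ for some $j\ne i$.

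*Proof:* The binary digits of the indices give $O(\ell)$ splits $(I,I')$ of the sample such that every ordered pair of distinct indices lies in some $I\times I'$. Fix a split and $w$.

The measures of the sections $\{x:(x,X_j)\in E_w\}$, $j\in I'$, are independent and at most $\kappa$. Their sum has mean at most $\ell^{-2}$. By Chernoff's bound it is at most $2\ell^{-2}$, except with probability $\exp(-c/(\kappa\ell^2))$. Given this, at most $4M/\ell^2$ points of $I$ fall in the sections, except with probability $\exp(-cM/\ell^2)$. A union bound over the splits and $W_0$ completes the proof. ∎

For $w\in W$, write $H=H_{\bar w}$ and $N=N_w$. Let $\Delta(w)$ be one plus the largest in-degree of an index outside $H$. Define the bias term
$$B(w)=\frac1M\sum_{i:N(i)\notin H}\big(f(U_i)-f(U_{N(i)})\big)^2 .$$

*Lemma 6:* W.h.p., uniformly in $w\in W$,
$$2\delta(w)=2\sigma^2+B(w)-\frac1M\sum_{i:N(i)\in H}\big[\sigma^2-(f(U_i)-Y_{N(i)})^2\big]+O\Big(\ell^2\sqrt{\Delta(w)/M}\Big),\tag{10}$$
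and the error term is $o(1)$.

*Proof:* Condition on the inputs. The map $N_w$ is determined by the signs of at most $M^3$ linear forms in $w\in\mathbb R^d$. So there are $e^{O(\ell^2)}$ pairs $(N,H)$ with $|H|\le K$. Fix one.

The differences $Y_i-Y_{N(i)}$ with $N(i)\notin H$ form a vector $b+\Gamma\varepsilon$. Here $\Gamma$ is the incidence matrix of a multigraph with degrees at most $\Delta$, so $\|\Gamma\|^2\le2\Delta$. Moreover,
$$\mathrm E|b+\Gamma\varepsilon|^2=MB(w)+2\sigma^2\#\{i:N(i)\notin H\}=O(M).$$
By Gaussian concentration, w.h.p. $|b+\Gamma\varepsilon|$ is within $C\ell\sqrt\Delta$ of its root mean square for all pairs $(N,H)$. Its square is then within $C\ell^2\sqrt{M\Delta}$ of its mean.

For $j\in H$ and $N(i)=j$, expand
$$(Y_i-Y_j)^2=(f(U_i)-Y_j)^2+\varepsilon_i^2+2\varepsilon_if(U_i)-2Y_j\varepsilon_i .$$
By the same union bound, the sums of $\varepsilon_i^2-\sigma^2$, $\varepsilon_if(U_i)$ and $\varepsilon_i$ over these $i$ are $O(\ell\sqrt M)$. Also $\max_j|Y_j|\le\ell$ w.h.p. This proves (10). Finally, (9) gives $\Delta/M\le3\kappa$. ∎

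For $j\in H$, let $V_j$ be the set of $x=(u,z)$ for which $X_j$ is the $\bar w$-nearest of the points indexed by $H$ and $\|x-X_j\|_{\bar w}^2<r_{\bar w}(0,z)$.

*Lemma 7:* W.h.p., uniformly in $w\in W$ and in numbers $c_j$ from a fixed bounded interval,
$$\frac1M\sum_{i:N(i)\in H}\big[\sigma^2-(f(U_i)-c_{N(i)})^2\big]=\sum_{j\in H}\int_{V_j}\big[\sigma^2-(f(u)-c_j)^2\big]dx+o(1).\tag{11}$$
Moreover, $B(w)=o(1)$ uniformly over those $w$ whose relevant weights exceed a fixed positive constant.

*Proof:* Write $r=r_{\bar w}$. Let $w'$ be $\bar w$ with its relevant weights halved. Discard the indices in $H$, and every $i$ of the following three kinds.

1. For some $j\in H$, $\big|r(X_i)-\|X_i-X_j\|^2_{\bar w}\big|\le2\gamma$.
2. The squared $\bar w$-distances from $X_i$ to two points of $H$ differ by at most $2M^{-5}$.
3. $X_i$ sees a non-hub $X_j$, $j\neq i$, with $\|X_i-X_j\|_{w'}^2\le r(X_i)-\gamma$.

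The first condition defines a region of measure $o(1)$ by Lemma 4. W.h.p. any two sample points differ by at least $M^{-3}$ in every coordinate. As some weight is at least $1/d$, the second region has measure $O(dM^{-2})$. Now condition on a tuple of at most $K$ sample points, apply Hoeffding's inequality to the others, and take a union bound over tuples and $W_0$. This shows that these regions contain $o(M)$ sample points.

For the third condition, contract the relevant coordinates of $y$ towards those of $x$ by the factor $2^{-1/2}$. With (4), this gives
$$\mu\{y:\|x-y\|_{w'}^2\le r(x)-\gamma\}\le2^{s/2}\alpha e^{-\gamma\ell/2}\le1/(M\ell^2).$$
Lemma 5 applies, so $o(M)$ indices are discarded in all.

Consider a remaining index $i$. If $N(i)=j\in H$, then (9), (7) and the exclusion of the first two kinds give $X_i\in V_j$. Conversely, if $X_i\in V_j$, then $\|X_i-X_j\|_{\bar w}^2<r(X_i)-2\gamma$. The squared $\bar w$-distance to $X_{N(i)}$ is then less than $r(X_i)-\gamma$. Exclusion of the third kind gives $N(i)\in H$, and exclusion of the second gives $N(i)=j$.

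The same use of Hoeffding's inequality, for the functions $1$, $f$ and $f^2$ restricted to $V_j$, now proves (11).

If a remaining index has $N(i)\notin H$, then (9) and exclusion of the third kind give $\sum_{k\in S}\bar w_k(X_{ik}-X_{N(i)k})^2\le2\gamma$. Since $f$ is Lipschitz, the claim about $B(w)$ follows. ∎

### D. The Minimum of the Delta Test

*Lemma 8:* Let $K\ge1$, $D_K<D<D_{K+1}$ and $\eta>0$. W.h.p. some $w\in W$ has $2\delta(w)\le2\sigma^2-G_K+\eta$.

*Proof:* Fix a configuration in (3) of value at least $G_K-\eta/2$, with positive $\omega_k,b_j$ and distinct centres. Fix $D'\in(D_K,D)$. Split the irrelevant variables into a block $J_1$ of size $n\sim D'\ell$ and a remainder $J_2$.

*Choice of the points.* W.h.p. there are $K$ disjoint groups of $n_0=M^{1-o(1)}$ observations such that $(U_i,Y_i)$ is within $1/\ell$ of $(p_j,c_j)$ throughout group $j$. The groups are chosen without looking at the irrelevant inputs. One observation from each group is selected by the second-moment argument of the mutual covering lemma [16].

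Take $\nu$ from Lemma 1(b). For non-empty $A\subset\{1,\dots,K\}$, let $\nu_A$ be the corresponding marginal and $L_A$ the density of $\nu_A^{\otimes n}$. By exchangeability, the increments in the chain rule for $\mathrm{KL}(\nu)$ are non-decreasing. This gives Han's inequality $\mathrm{KL}(\nu_A)\le|A|\,\mathrm{KL}(\nu)/K$.

For an array $(a_{jk})_{j\le K,\,k\in J_1}$, put $m_k=K^{-1}\sum_ja_{jk}^2$ and $\lambda_k=\lambda(m_k)$. Call the array *typical* if
$$\sum_k\psi(m_k)\ge(1+2\xi)\ell,\qquad\max_j\Big|\sum_k\lambda_k(a_{jk}^2-m_k)\Big|\le n^{3/4},\tag{12}$$
and $L_A\le M^{|A|-\xi}$ for every non-empty $A$. For a small constant $\xi>0$, Chebyshev's inequality shows that typical arrays have $\nu^{\otimes n}$-probability $1-o(1)$.

Let $R$ be the sum of $L_{\{1,\dots,K\}}$ over the typical arrays formed by taking one observation from each group. Then $\mathrm ER=(1-o(1))n_0^K$. Terms with no common observation are independent. If two terms share exactly the observations in $A$, the expectation of their product is at most
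$$\mathrm E\big[L_A^2\,\mathbf 1\{L_A\le M^{|A|-\xi}\}\big]\le M^{|A|-\xi}.$$
There are at most $n_0^{2K-|A|}$ such pairs, so $\mathrm{Var}\,R=o(n_0^{2K})$. Hence a typical array exists w.h.p. Let $a_1,\dots,a_K$ be the corresponding sample points. Their coordinates in $J_2$ are still independent and uniform.

*Choice of the weights.* The weights will be normalised only at the end; note that $r_w$ is homogeneous in $w$. Define the margins
$$e_j(w)=\int r_w\,d\mu-\sum_{k\notin S}w_k\big(\tfrac1{12}+a_{jk}^2\big).$$
They change by at most $2\sum_k|w_k-w'_k|$ when $w$ is replaced by any $w'$.

Let $w^0_k=\lambda_k/\ell$ on $J_1$, and let $w^0$ vanish elsewhere. Chernoff's bound gives
$$\log\alpha\le\ell\,r_{w^0}(x)+\sum_{k\in J_1}\log I_{\lambda_k}(x_k).$$
Integrating over $x$ and using (12) shows that $e_j(w^0)\ge\xi$. By (12), these margins also agree up to $o(1)$.

Let $v^0$ be the uniform weights on $\{k\in J_2:\min_j|a_{jk}|\ge0.4\}$, and $v^j$ those on $\{k\in J_2:|a_{jk}|\le1/4\}$. W.h.p. these sets have size of order $\ell$, and the law of large numbers gives two facts.

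- The sum $\sum_kv^i_ka_{jk}^2$ tends to $1/48$ if $i=j$, and to $1/12$ for other $i\ge1$.
- The margins $e_j(v^0)$ agree up to $o(1)$. They are below $-0.07$, since Markov's inequality gives $\int r_{v^0}d\mu\le\frac16+o(1)$.

Regard $\omega$ as a weight vector supported on $S$. For a small constant $\tau>0$, put
$$w(t)=(1-t)w^0+tv^0+\tau\Big(\omega+16\sum_jb_jv^j\Big),\qquad0\le t\le1 .$$
The numbers $e_j(w(t))-\tau b_j$ agree up to $o(1)$, uniformly in $t$. They are positive at $t=0$ and negative at $t=1$. By continuity, some $w=w(t)$ has $e_j(w)=\tau b_j+o(1)$ for all $j$.

*Value of the test.* The total weight of $w$ lies between two positive constants, and each irrelevant weight is $O(1/\ell)$. Changing an irrelevant coordinate $x_k$ alters $r_w(x)$ and $\|x-a_j\|_w^2$ by at most $w_k$. The Efron–Stein inequality and (7) therefore give, in $\mu$-measure,
$$r_w(x)-\|x-a_j\|_w^2=\tau\big(b_j-\|u-p_j\|_\omega^2\big)+o(1).$$
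Normalise $w$ and pass to $\bar w$. As $b_j>0$, each $a_j$ is a hub, and by Lemma 3 the sample has no others. The region belonging to $a_j$ differs from $C_j\times Q^{d-s}$ by a set of measure $o(1)$, and the output at $a_j$ is $c_j+o(1)$. The relevant weights are bounded below, so $B(w)=o(1)$. Equations (10) and (11) complete the proof. ∎

*Theorem 1:* In the model of Section II-A, let either $K=0$ and $D<D_1$, or $K\ge1$ and $D_K<D<D_{K+1}$. Then
$$\min_{w\in W}\delta(w)\ \longrightarrow\ \sigma^2-\tfrac12G_K\quad\text{in probability.}$$

*Proof:* In (10), drop $B(w)\ge0$ and replace each hub output $Y_j$ by the nearest value $c_j$ in the range of $f$. This can only decrease the right-hand side. For fixed $z$, the sections of the sets $V_j$ are cells as in (3), with $\omega=(\bar w_k)_{k\in S}$, $p_j=U_j$ and
$$b_j=r_{\bar w}(0,z)-\sum_{k\notin S}\bar w_k(x_k-X_{jk})^2 .$$
The sum of integrals in (11) is therefore at most $G_K$. This proves the lower bound, uniformly in $w$.

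For $K\ge1$, the upper bound is Lemma 8. For $K=0$, use the subset $S$. It has $\rho_S\le\alpha^{2/s}$, so (6) gives $g_S\le C\alpha$. Thus there are no hubs, and (9) gives $\Delta\le C\ell^3$ and $B\le C\alpha^{2/s}$. By (10), w.h.p.
$$|\delta(S)-\sigma^2|\le\ell^C\big(M^{-2/s}+M^{-1/2}\big).\tag{13}$$
This bound holds for every $D$, and its right-hand side tends to zero. ∎

### E. Recovery of the Relevant Variables

*Lemma 9:* Let $s\ge4$. W.h.p., $\delta(w)>\delta(S)$ for every $w\in W$ such that $H_{\bar w}$ is empty and
$$\max_{k\notin S}w_k\ge\ell^{-2}\min_{k\in S}w_k.\tag{14}$$

*Proof:* Put $h_k=\min\{1,2\sqrt{\rho_{\bar w}/\bar w_k}\}$ and $h=\max_{k\in S}h_k$. If $x$ sees $y$, then $|x_k-y_k|\le h_k$ for every $k$, by (6).

Some irrelevant $k$ has $h_k\le2\ell h$. This is trivial if $h=1$. Otherwise $\min_S\bar w_k\ge4M^{-2}$, so (14) holds for $\bar w$ up to a factor $4$, which again gives the claim. Thus $\alpha$ and all values of $g_{\bar w}$ are at most $C\ell h^{s+1}$. Since no sample point is a hub, (9) gives
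$$\Delta(w)/M\le C\ell\min(\kappa,h^5)\le C\ell\kappa^{1/5}h^4.\tag{15}$$

It remains to bound the bias from below. For each $k\in S$, fix a box $R_k\subset Q^s$ of positive volume on which $|\partial_kf|\ge c$. Take $k\in S$ with $h_k=h$. Let $E$ consist of the pairs $x=(u,z)$, $y=(u',z')$ such that $x$ sees $y$, $y$ is not a hub, $u\in R_k$, and
$$|f(u)-f(u')|\le h\ell^{-s-6}.$$
Integrating first over $u_k$ shows that the possible pairs $(u,u')$ have measure at most $C\ell^{-s-6}\prod_{l\in S}h_l$.

Given $x$, let $v$ be the measure of the set of $z'$ within squared $\bar w$-distance $r=r_{\bar w}(x)$ of $z$. As in (5), those within $(1-1/d)r$ have measure at least $v/2$. Each of them can be combined with any $u'$ in a box with sides at least $h_l/(2\sqrt{sd})$, $l\in S$, to give a point seen by $x$. Hence
$$v\le Cd^{s/2}\alpha\Big/\prod_{l\in S}h_l .$$
Multiplying the two bounds shows that $E$ has measure at most $1/(M\ell^2)$.

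W.h.p. each $R_k$ contains at least $cM$ of the $U_i$. Lemma 5 and (9) then give $B(w)\ge ch^2\ell^{-2s-12}$. By (15), the error term in (10) is negligible in comparison. Since $h^{s+1}\ge c\alpha/\ell$,
$$\delta(w)-\sigma^2\ge\ell^{-C}M^{-2/(s+1)}.$$
For $s\ge4$ this exceeds the bound (13). ∎

*Theorem 2:* Consider the model of Section II-A.

(a) If $s\ge4$ and $D<D_1$, then w.h.p. every minimiser $w$ of $\delta$ over $W$ satisfies $\max_{k\notin S}w_k<\ell^{-2}\min_{k\in S}w_k$. In particular, the total irrelevant weight tends to zero.

(b) If $D>D_1$, there is $c>0$ such that w.h.p. every minimiser satisfies $\sum_{k\notin S}w_k\ge c$.

*Proof:* Part (a) follows from Lemmas 3 and 9.

For (b), apply Theorem 1 to the first $\lfloor D'\ell\rfloor$ variables, where $D_1<D'<\min(D,D_2)$. It shows that a minimiser has $2\delta(w)\le2\sigma^2-G_1+o(1)$. By (10), the hubs are then the neighbours of at least $cM$ points. Their number is bounded, so by (9) one of them has $g_{\bar w}(X_j)\ge c$.

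By (6), $g_{\bar w}\le10\sqrt{\rho_{\bar w}}$, so $\rho_{\bar w}$ is bounded away from zero. On the other hand, the set $\{x:\max_{k\in S}|x_k|\le\alpha^{1/s}/2\}$ has measure $\alpha$. This gives $\rho_{\bar w}\le\alpha^{2/s}+\sum_{k\notin S}\bar w_k$, and (b) follows. ∎

*Theorem 3:* Consider the model of Section II-A.

(a) If $s\ge4$ and $D<D_{\rm sub}$, then w.h.p. $S$ is the unique minimiser of $\delta$ over all non-empty subsets.

(b) If $\mathrm{Var}f(U)<\sigma^2$ and $D>D_{\rm sub}$, then w.h.p. some subset $T$ containing only irrelevant variables has $\delta(T)<\delta(S)$.

*Proof:* Every subset other than $S$ satisfies (14), so (a) follows from Lemmas 3 and 9.

For (b), choose $\lambda$ for which the inner supremum in (2) is below $D$. By Lemma 1(b) and a change of measure to $\nu^{\otimes(d-s)}$, there is $\eta>0$ such that the event
$$\sum_{k\notin S}\psi_\lambda(X_{ik}^2)\ge(1+\eta)\ell\tag{16}$$
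has probability at least $M^{-1+\eta}$.

Choose $\xi>0$ with $\xi^2<\sigma^2-\mathrm{Var}f(U)$ and $\mathrm P(|Y-\mathrm EY|\le\xi)\le1/2$. Call observation $i$ *good* if (16) holds and $|Y_i-\mathrm EY|\le\xi$. These two conditions are independent, so w.h.p. a good observation exists. Let $j$ be the first one, and put $a=X_j$ and $T=\{k\notin S:\psi_\lambda(a_k^2)>0\}$. Given $j$ and this observation, the others are independent, with densities at most $2$ relative to their original law.

Chernoff's bound gives
$$\mu\{y:\|x-y\|_T\le\|x-a\|_T\}\le\exp\sum_{k\in T}\big[\lambda(x_k-a_k)^2+\log I_\lambda(x_k)\big].$$
For uniform $x$, the exponent has mean at most $-(1+\eta)\ell$. By Hoeffding's inequality it is at most $-(1+\eta/2)\ell$, except with probability $M^{-c}$. A union bound over the competing neighbours gives $\mathrm P(N_T(i)\ne j)\le CM^{-c}$ for each $i\ne j$.

By Markov's inequality and $\max_i|Y_i|\le\ell$, the points with $N_T(i)\neq j$ contribute $o(1)$ to the test w.h.p. Therefore
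$$2\delta(T)=\frac1M\sum_i(Y_i-Y_j)^2+o(1)\le\sigma^2+\mathrm{Var}f(U)+\xi^2+o(1).$$
The limit of the right-hand side is less than $2\sigma^2$, whereas $\delta(S)\to\sigma^2$ by (13). ∎

## IV. Practical Considerations

Under their assumptions, Theorems 2 and 3 give the critical sample sizes for $d$ inputs. These are $\exp((1+o(1))d/D_1)$ for scaling and $\exp((1+o(1))d/D_{\rm sub})$ for subset selection. A coarse quadrature suggests $D_1\approx18$ and $D_{\rm sub}\approx20$. These two figures are not certified, and no proof uses them. The method of [10] needs only of order $\log d$ samples under its own conditions, so the exponential cost comes from the criterion.

In [2], the minimised Delta test is proposed as a safe target for the training error, because its bias is positive. For fixed weights the expectation is indeed at least $\sigma^2$. Once the weights are optimised with $D>D_1$, however, the value lies below $\sigma^2$ by a fixed amount, so no predictor can reach it on new data.

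The size of this gap can be explicit. Let $s=1$ and $f(u)=\beta u$ with $\beta>0$. The cells in (3) are then disjoint intervals, and any such intervals can occur. An interval of length $l$ gains $\sigma^2l-\beta^2l^3/12$, so by concavity all $K$ intervals should have length $\min(2\sigma/\beta,1/K)$. For $D_K<D<D_{K+1}$, Theorem 1 becomes
$$\min_w\delta(w)\to\begin{cases}\sigma^2-\dfrac{2K\sigma^3}{3\beta},&K\le\dfrac{\beta}{2\sigma},\\[2ex]\dfrac{\sigma^2}2+\dfrac{\beta^2}{24K^2},&K>\dfrac\beta{2\sigma}.\end{cases}$$

## V. Conclusions and Discussion

For uniform inputs, Gaussian noise and at least four relevant variables, the statement about expectations in [2] can be strengthened to recovery from a single sample. It also extends to scaling, and to a number of inputs proportional to $\log M$. For scaling, the constant $D_1$ cannot be improved. For subset selection, $D_{\rm sub}$ cannot be improved when the noise variance exceeds the signal variance.

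The results are asymptotic and concern global minimisers, so a greedy search may behave differently. They do not cover the critical values of $D$ themselves, and Theorem 3(a) is not claimed to be sharp for stronger signals. The condition $s\ge4$ is used only for recovery, where the bias $M^{-2/(s+1)}$ caused by one extra variable must dominate fluctuations of order $M^{-1/2}$.

## References

[1] H. Pi and C. Peterson, "Finding the embedding dimension and variable dependencies in time series," *Neural Computation*, vol. 6, pp. 509–520, 1994.

[2] E. Eirola, A. Lendasse, F. Corona, and M. Verleysen, "The Delta test: The 1-NN estimator as a feature selection criterion," in *Proc. IJCNN*, 2014, pp. 4214–4222.

[3] F. Mateo, D. Sovilj, and R. Gadea, "Approximate k-NN delta test minimization method using genetic algorithms: Application to time series," *Neurocomputing*, vol. 73, pp. 2017–2029, 2010.

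[4] A. Navot, L. Shpigelman, N. Tishby, and E. Vaadia, "Nearest neighbor based feature selection for regression and its application to neural activity," in *Advances in Neural Information Processing Systems 18*, 2006, pp. 995–1002.

[5] E. Liitiäinen, F. Corona, and A. Lendasse, "Residual variance estimation using a nearest neighbor statistic," *Journal of Multivariate Analysis*, vol. 101, pp. 811–823, 2010.

[6] L. Devroye, L. Györfi, G. Lugosi, and H. Walk, "A nearest neighbor estimate of the residual variance," *Electronic Journal of Statistics*, vol. 12, pp. 1752–1778, 2018.

[7] M. Azadkia and S. Chatterjee, "A simple measure of conditional dependence," *Annals of Statistics*, vol. 49, 2021.

[8] A. Chatterjee, Z. Niu, and B. B. Bhattacharya, "Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs," arXiv:2607.04692, 2026.

[9] A. Y. Ng, "On feature selection: Learning with exponentially many irrelevant features as training examples," in *Proc. ICML*, 1998.

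[10] L. Comminges and A. S. Dalalyan, "Tight conditions for consistency of variable selection in the context of high dimensionality," *Annals of Statistics*, vol. 40, 2012.

[11] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *Journal of Machine Learning Research*, vol. 11, pp. 2487–2531, 2010.

[12] A. Dembo and I. Kontoyiannis, "Source coding, large deviations, and approximate pattern matching," *IEEE Transactions on Information Theory*, vol. 48, 2002.

[13] H. Finner, "A generalization of Hölder's inequality and some probability inequalities," *Annals of Probability*, vol. 20, 1992.

[14] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum*, vol. 34, 1973.

[15] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Annals of Probability*, vol. 47, 2019.

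[16] A. El Gamal and E. C. van der Meulen, "A proof of Marton's coding theorem for the discrete memoryless broadcast channel," *IEEE Transactions on Information Theory*, vol. 27, 1981.
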